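\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim*}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hs}{\overline{\HH}}
\newcommand{\Ha}{\HH_\perp}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}

\title{A Sharp Generalisation Benefit for Invariance\\
in Kernel Methods with Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

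\begin{document}
\maketitle

\begin{abstract}
Averaging a predictor over a symmetry of the task cannot increase a convex risk.
Elesedy bounded the improvement from below for kernel ridge regression, using the closed
form of that estimator. We give finite-sample lower bounds for regularised kernel methods
with any smooth convex loss and any invariant distribution, noisy or not.
The benefit is governed by the training residuals, weighted by an effective dimension of
the non-invariant functions that can grow with the sample size.
For strongly convex losses we prove a matching upper bound under explicit conditions.
For Lipschitz losses, such as the logistic loss, the lower bound holds with high probability.
For the squared loss, our results supply a valid replacement for the noiseless term of the
original theorem, and show that the benefit can be polynomially larger than the $1/n$
guaranteed there. The proofs use the random position of each input within its orbit.
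\end{abstract}

\section{Introduction}
Many prediction tasks are unchanged when a group acts on the inputs. A simple way to exploit
this is \emph{feature averaging}: fit a predictor $f$ as usual, then replace it by its average
$\bar f$ over each orbit. Jensen's inequality shows that this does no harm when the loss is
convex~\cite{lyle}. To show that it helps, one must prove that the learning algorithm has not
already found a nearly invariant function. This calls for a lower bound, and cannot be done by
comparing two upper bounds on the risk.

Such results were obtained for linear least squares by Elesedy and Zaidi~\cite{ez}, and for
kernel ridge regression (KRR) by Elesedy~\cite{elesedy}. The argument for KRR relies on the
predictor being linear in the labels. It therefore says nothing about logistic regression or
other losses. Even for KRR, its valid part accounts only for the effect of label noise.

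This paper removes both restrictions. Invariance of the distribution means that each training
input can be moved independently along its orbit without changing the law of the sample.
We show that these moves force $f$ away from the invariant functions, by an amount determined
by its training residuals.

\subsection{Summary of Contributions}
Let $\Delta(f,\bar f)$ be the test risk of $f$ minus that of $\bar f$. Let $(\lambda_\alpha,e_\alpha)$
be the eigenpairs of the non-invariant part of the kernel $k$, and let $M=\sup_xk(x,x)$.
Consider KRR with regularisation $\rho$ on $n$ examples of $Y=f^*(X)+\xi$, where $f^*$ is invariant
and the noise has variance $\sigma^2$. The main theorem of~\cite{elesedy} can be written as
\begin{equation}\label{eq:old}
  \E[\Delta(f,\bar f)]\ge n\,\E\Big[\big(f^*(X)^2+\sigma^2\big)
  \sum_\alpha\frac{\lambda_\alpha^2e_\alpha(X)^2}{(nM+\rho)^2}\Big].
\end{equation}
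The term containing $f^*$ is incorrect (see Section~\ref{sec:examples}). The revised statement
in~\cite{thesis} keeps the $\sigma^2$ term and replaces the other by the gap of the noiseless
problem, which enters as an unevaluated non-negative quantity.

Our main result is Theorem~\ref{thm:main}. For KRR, the leading term of its first bound is
\[
  \frac n{12}\,\E\Big[\big(Y_1-f(X_1)\big)^2
  \sum_\alpha\frac{\lambda_\alpha^2e_\alpha(X_1)^2}{(8n\lambda_\alpha+\rho)^2}\Big].
\]
Compared with~\eqref{eq:old}, the label is replaced by the training residual, and each direction
has its own denominator. The theorem applies to every smooth convex loss, with the derivative of
the loss as the residual, and it needs no noise model. It bounds $\E\norm{f-\bar f}^2_{L_2}$
from below, which bounds the gap after multiplication by the curvature of the loss.

Theorem~\ref{thm:sharp} gives conditions under which the lower bound is the true order of the gap.
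Theorem~\ref{thm:prob} is a high-probability version for Lipschitz losses, and
Corollary~\ref{cor:logistic} applies it to kernel logistic regression.
For example, take a Sobolev kernel of order $s$ on the $p$-dimensional torus with the usual choice
of $\rho$. For both noisy KRR and logistic regression, the benefit is at least of order
$n^{-2s/(2s+p)}$. In this example~\eqref{eq:old} gives $1/n$ for the first method and does not apply
to the second.

Assumptions are in Section~\ref{sec:prelim}, the effective dimension is introduced in
Section~\ref{sec:structure}, and the main results are in Section~\ref{sec:gen}.
Section~\ref{sec:related} discusses earlier work.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{RKHS Basics}
Throughout, $\HH$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\X$.
We write $k_x=k(\cdot,x)$, and similarly for other kernels, so that $v(x)=\inner{v}{k_x}_\HH$.
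If $k(x,x)\le M$ for all $x$, then $\norm v_\infty\le\sqrt M\norm v_\HH$.
See~\cite[Chapter 4]{sc} for background. The Euclidean norm is written $|\cdot|$.

\subsection{Technical Setup and Assumptions}\label{sec:setup}
\paragraph{Input Space, Group and Distribution}
A compact, second countable, Hausdorff group $\G$, with Haar probability measure $\mathrm dg$,
acts measurably on a Polish space $\X$. The input $X$ has law $\mu$ with support $\X$, and
$\norm\cdot_\mu$ is the norm of $L_2(\mu)$. The label $Y$ is real, and
\begin{equation}\label{eq:inv}
  (gX,Y)\text{ has the same law as }(X,Y)\quad\text{for every }g\in\G.
\end{equation}
This includes the regression model of~\cite{elesedy}. The sample consists of $n\ge2$ independent
copies $(X_i,Y_i)$ of $(X,Y)$.

\paragraph{The Kernel}
We adopt the conditions of~\cite{elesedy}. The kernel is measurable and continuous in each argument,
$M=\sup_xk(x,x)<\infty$, and
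\begin{equation}\label{eq:switch}
  \int_\G k(gx,y)\dd g=\int_\G k(x,gy)\dd g=:\bar k(x,y).
\end{equation}
Then $\HH$ is separable and its elements are continuous. Some results assume in addition that $k$ is
\emph{jointly invariant}, meaning $k(gx,gy)=k(x,y)$. This implies~\eqref{eq:switch}, and it holds for
radial and inner product kernels under orthogonal actions.

\paragraph{The Loss}
The loss $\ell(u,y)\ge0$ is measurable, and is convex and differentiable in $u$. We call
\[
  r(u,y)=\tfrac12\,\partial_u\ell(u,y)
\]
the \emph{residual} and assume that it is $L$-Lipschitz in $u$, with $L>0$. The risk is
$R(v)=\E[\ell(v(X),Y)]$, and we assume $R(0)<\infty$. The loss has \emph{curvature} $m\in[0,L]$ on an
interval if $r(u,y)-r(u',y)\ge m(u-u')$ for all $y$ and all $u\ge u'$ in that interval.
For the squared loss, $r(u,y)=u-y$ and $m=L=1$. We use two standard facts:
\begin{equation}\label{eq:loss}
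  \big(r(u,y)-r(u',y)\big)(u-u')\ge\frac{\big(r(u,y)-r(u',y)\big)^2}L,\qquad r(u,y)^2\le L\,\ell(u,y).
\end{equation}
The first holds because $r$ is non-decreasing and $L$-Lipschitz. The second follows from
$0\le\ell(u-r/L,y)\le\ell(u,y)-r^2/L$, where $r=r(u,y)$.

\subsection{Invariance from a Function Space Perspective}
Write $\bar v(x)=\OO v(x)=\int_\G v(gx)\dd g$ and $v^\perp=v-\bar v$. We take the following from earlier work.

\begin{lemma}[{\cite[Lemma 1]{ez}, \cite[Lemma 3]{elesedy}}]\label{lem:split}
In both $L_2(\mu)$ and $\HH$, the operator $\OO$ is the orthogonal projection onto the invariant functions.
In the decomposition $\HH=\Hs\oplus\Ha$ into its range and null space, the summands have kernels
$\bar k$ and $k^\perp=k-\bar k$. The kernel $\bar k$ is invariant in each argument.
\end{lemma}

We assume $\Ha\ne\{0\}$, since otherwise averaging has no effect.

\section{Induced Structure of $\HH$}\label{sec:structure}
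Our proofs compare the learned predictor with one that is penalised for failing to be invariant.
The penalty amounts to a change of kernel, which we now describe.

Let $T=\E[k_X\otimes k_X]$, so that $\inner{v}{Tv'}_\HH=\inner v{v'}_\mu$. This operator has trace at most
$M$. It is injective because $\mu$ has full support, and it commutes with $\OO$ by Lemma~\ref{lem:split}.
Hence $\Ha$ has an orthonormal basis $(\sqrt{\lambda_\alpha}\,e_\alpha)$, where $Te_\alpha=\lambda_\alpha e_\alpha$,
$\lambda_\alpha>0$, and the $e_\alpha$ are orthonormal in $L_2(\mu)$. In particular,
$k^\perp(x,y)=\sum_\alpha\lambda_\alpha e_\alpha(x)e_\alpha(y)$ pointwise. For $\eps>0$ put
\[
  \theta_\alpha=\frac{\lambda_\alpha}{\lambda_\alpha+\eps},\qquad
  q(x,y)=\sum_\alpha\theta_\alpha e_\alpha(x)e_\alpha(y).
\]

\begin{lemma}\label{lem:kernel}
With the norm $\norm v_\eps^2=\norm v_\HH^2+\eps^{-1}\norm{v^\perp}_\mu^2$, the space $\HH$ is an RKHS with
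kernel $k^\eps=\bar k+\eps q$. Moreover, $k^\eps(x,x)\le M$ and $\OO q_x=0$ for all $x$.
If $k$ is jointly invariant, so is $q$.
\end{lemma}
\begin{proof}
The new norm is equivalent to the old one, agrees with it on $\Hs$, and keeps $\Hs$ orthogonal to $\Ha$.
The $e_\alpha$ remain orthogonal, with
$\norm{e_\alpha}_\eps^2=\lambda_\alpha^{-1}+\eps^{-1}=(\eps\theta_\alpha)^{-1}$.
Thus $\Ha$ has kernel $\eps q$, and $q_x\in\Ha$. The bound on the diagonal follows from
$\eps\theta_\alpha\le\lambda_\alpha$. If $k$ is jointly invariant, then $v\mapsto v(g\,\cdot)$ is a bijection
of $\Ha$ preserving $\norm\cdot_\HH$ and $\norm\cdot_\mu$. It therefore preserves $\norm\cdot_\eps$, and so
$q(gx,gy)=q(x,y)$.
\end{proof}

\subsection{Spectral Representation and Effective Dimension}
Let $J(x,y)=\inner{q_x}{q_y}_\mu=\sum_\alpha\theta_\alpha^2e_\alpha(x)e_\alpha(y)$. We define the
\emph{local} and \emph{total effective dimensions} of $\Ha$ at scale $\eps$ by
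\[
  d(x)=J(x,x)=\E[q(x,X)^2],\qquad
  D_\eps=\E[d(X)]=\sum_\alpha\Big(\frac{\lambda_\alpha}{\lambda_\alpha+\eps}\Big)^2.
\]
As $\eps\to0$, $D_\eps$ increases to $\dim\Ha$. As $\eps\to\infty$, $\eps^2D_\eps$ tends to
$\sum_\alpha\lambda_\alpha^2$, which is the effective dimension used in~\cite{elesedy}.

For the error terms, let $\bar q(x)=\int_\G q(gx,gx)\dd g$ and
\[
  d_\infty=\sup_xd(x),\qquad q_\infty=\sup_xq(x,x),\qquad \omega=\sup_x|q(x,x)-\bar q(x)|.
\]
Note that $\omega=0$ for jointly invariant kernels. Since $\theta_\alpha\le\min(1,\lambda_\alpha/\eps)$ and
$\theta_\alpha^2\le\lambda_\alpha/(4\eps)$,
\begin{equation}\label{eq:sizes}
  \max(d_\infty,\omega)\le q_\infty\le\frac M\eps,\qquad d_\infty\le\frac M{4\eps},\qquad
  \E[J(X_1,X_2)^2]=\sum_\alpha\theta_\alpha^4\le D_\eps.
\end{equation}

\section{Generalisation}\label{sec:gen}

\subsection{Regularised Kernel Methods}
For $\rho>0$, let $f$ be the minimiser over $\HH$ of
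\[
  C(v)=\sum_{i=1}^n\ell(v(X_i),Y_i)+\rho\norm v_\HH^2,
\]
and let $a_i=r(f(X_i),Y_i)$ be its training residuals. For the squared loss this is KRR, normalised as
in~\cite{elesedy}. We set
\[
  \kappa=LM/\rho,\qquad\gamma=1+\kappa.
\]
The losses in $C$ are summed, so the usual nonparametric choices of $\rho$ grow with $n$ and give $\kappa\to0$.

Stationarity gives $f=-\rho^{-1}\sum_ia_ik_{X_i}$. More generally, for a positive semi-definite matrix $\Gamma$,
let $c(\Gamma)$ be the solution of
\begin{equation}\label{eq:dual}
  c_i=r\big(-(\Gamma c)_i/\rho,\;Y_i\big)\quad\text{for all }i.
\end{equation}
It exists and is unique by Lemma~\ref{lem:perturb}. Thus $a=c(K)$, where $K$ is the Gram matrix of $k$.

\subsection{Generalisation Gap}
The generalisation gap between two predictors is $\Delta(v,v')=R(v)-R(v')$. For feature averaging it is
controlled by the norm of the part that is removed. The next lemma extends the identity for the squared loss
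in~\cite{ez}.

\begin{lemma}\label{lem:gap}
Let $v\in\HH$, and let the loss have curvature $m$ on $[-\norm v_\infty,\norm v_\infty]$. Then
\[
  m\norm{v^\perp}_\mu^2\le\Delta(v,\bar v)\le L\norm{v^\perp}_\mu^2.
\]
\end{lemma}
\begin{proof}
The quantity $\ell(v(x),y)-\ell(\bar v(x),y)-2r(\bar v(x),y)v^\perp(x)$ lies between $mv^\perp(x)^2$ and
$Lv^\perp(x)^2$. By~\eqref{eq:inv}, $\E[r(\bar v(X),Y)v^\perp(X)]$ is unchanged when $X$ is replaced by $gX$.
Averaging over $g$ shows that it is zero.
\end{proof}

\subsection{Comparison with an Invariant Problem}\label{sec:compare}
We have $f^\perp=-\rho^{-1}\sum_ia_ik^\perp_{X_i}$. The difficulty is that the residuals depend on all the
inputs, and may make the terms cancel. We deal with this in two steps. Fix $t\in(0,1]$. From now on, all
quantities from Section~\ref{sec:structure} are taken at the scale
\begin{equation}\label{eq:scale}
  \eps=\frac{t\rho}{nL}.
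\end{equation}

First, let $f_\eps$ minimise $C(v)+(\rho/\eps)\norm{v^\perp}_\mu^2$. Write $\bar K$ and $Q$ for the Gram
matrices of $\bar k$ and $q$. By Lemma~\ref{lem:kernel}, the residuals of $f_\eps$ are $a'=c(\bar K+\eps Q)$,
and $f_\eps^\perp=-(\eps/\rho)\sum_ia_i'q_{X_i}$.

Second, replace $Q$ by the diagonal matrix $\bar Q$ with entries $\bar q(X_i)$, and define
\[
  b=c(\bar K+\eps\bar Q),\qquad h=\sum_ib_iq_{X_i},\qquad W=Q-\bar Q.
\]
The vector $b$ \emph{does not change when any one input is moved along its orbit}. The diagonal entries of
$\bar K+\eps\bar Q$ are orbit averages of $k^\eps(x,x)$, so they are at most $M$. Finally, put
$|c|_d^2=\sum_ic_i^2d(X_i)$ for $c\in\R^n$, and
\[
  F=\frac{nL}t\norm{f^\perp}_\mu,\qquad F'=\frac{nL}t\norm{f_\eps^\perp}_\mu,\qquad
  Z=\frac12\sqrt{\frac tn}\,|Wb|.
\]

\begin{lemma}\label{lem:compare}
For every sample,
\begin{align}
  F'&\le F,& |a-a'|&\le\tfrac12\sqrt{t/n}\;F,\label{eq:step1}\\
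  \big|F'-\norm h_\mu\big|&\le Z,& |a'-b|&\le2\sqrt{t/n}\;Z.\label{eq:step2}
\end{align}
In addition,
\begin{equation}\label{eq:orth}
  \E\norm h_\mu^2=\E|b|_d^2,\qquad
  \E[Z^2]\le\frac t4\Big((n-1)\,\E[b_1^2q(X_1,X_2)^2]+\omega^2\,\E[b_1^2]\Big).
\end{equation}
\end{lemma}
\begin{proof}
Subtract the stationarity conditions for $f$ and $f_\eps$, and test against $v=f-f_\eps$. This gives
\begin{equation}\label{eq:kkt}
  \sum_i(a_i-a_i')v(X_i)+\rho\norm v_\HH^2=\frac\rho\eps\inner{f_\eps^\perp}{f^\perp-f_\eps^\perp}_\mu.
\end{equation}
By~\eqref{eq:loss}, the left side is at least $|a-a'|^2/L$. The right side is at most
$\frac t{nL}F'(F-F')$. Hence $F'\le F$, and $F'(F-F')\le F^2/4$ gives the rest of~\eqref{eq:step1}.

Next, let $\Gamma=\bar K+\eps Q$. Then $b_i=r(-(\Gamma b)_i/\rho+z_i,Y_i)$ with $z=\eps Wb/\rho$.
Lemma~\ref{lem:perturb} shows that $\delta=b-a'$ satisfies
\[
  |\delta|\le L|z|=2\sqrt{t/n}\;Z,\qquad \eps\,\delta^\top Q\delta\le\frac{\rho L}4|z|^2=\eps Z^2.
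\]
Because $\theta_\alpha\le1$, we have $\norm{\sum_i\delta_iq_{X_i}}_\mu^2\le\delta^\top Q\delta\le Z^2$.
Since $F'=\norm{\sum_ia_i'q_{X_i}}_\mu$, this proves~\eqref{eq:step2}.

Replacing a single $X_j$ by $gX_j$ changes neither $b$ nor the law of the sample. Also,
$\int q(x,gy)\dd g=\int J(x,gy)\dd g=0$. Averaging over $g$ therefore gives $\E[b_ib_jJ(X_i,X_j)]=0$ for
$i\ne j$. It also gives $\E[W_{ij}W_{il}b_jb_l]=0$ for $j\ne l$, on moving an input whose index is in
$\{j,l\}\setminus\{i\}$. All these terms are integrable by~\eqref{eq:size}. Expanding $\norm h_\mu^2$ and
$|Wb|^2$ and using exchangeability gives~\eqref{eq:orth}.
\end{proof}

\subsection{Generalisation Benefit of Feature Averaging}
We can now state the main result. Part (a) is intended for small $\rho$. Part (b) is intended for
$\rho\ge LM$, and for jointly invariant kernels its error term does not involve the eigenfunctions.
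Part (c) has no error term, but requires noisy labels.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:setup}, the following hold for all $n\ge2$ and $\rho>0$, with
$\eps$ given by~\eqref{eq:scale}.
\begin{enumerate}
\item[(a)] Let $t=1/8$, $0<\eta\le1/e$ and $\tau=3q_\infty^2\log(1/\eta)/n$. Then
\[
  \E\norm{f^\perp}_\mu^2\ge\frac1{768\,nL^2}
  \Big(\E\big[r(f(X_1),Y_1)^2\,(d(X_1)-\tau)\big]-\eta\,n\tau LR(0)\Big).
\]
\item[(b)] Let $t=1/(12\gamma^3)$ and $\tau=\kappa^2\gamma^4+\omega^2/n$. Then
\[
  \E\norm{f^\perp}_\mu^2\ge\frac1{1152\,\gamma^7nL^2}\,\E\big[r(f(X_1),Y_1)^2\,(d(X_1)-\tau)\big].
\]
\item[(c)] Let $k$ be jointly invariant. Suppose that, for $\mu$-almost every $x$,
\[
  \inf_u\E[r(u,Y)^2\mid X=x]\ge\sigma^2>0,\qquad L\,\E[\ell(0,Y)\mid X=x]\le\bar\sigma^2.
\]
Let $t=\sigma^2/(3\gamma^6\bar\sigma^2)$. Then
\[
  \E\norm{f^\perp}_\mu^2\ge\frac{t^2\sigma^2D_\eps}{4\gamma^2nL^2}
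  =\frac{n\sigma^2}{4\gamma^2}\sum_\alpha\frac{\lambda_\alpha^2}{(nL\lambda_\alpha/t+\rho)^2}.
\]
\end{enumerate}
If the loss has curvature $m$ on $[-\norm f_\infty,\norm f_\infty]$ almost surely, then $\E[\Delta(f,\bar f)]$
is at least $m$ times each right side.
\end{theorem}
\begin{proof}
The last sentence follows from Lemma~\ref{lem:gap}. For a random variable $U$ write $[U]=(\E U^2)^{1/2}$, and set
\[
  A=[\,|a|_d\,],\quad A_0=[\,|a|\,],\quad B=[\,|b|_d\,],\quad B_0=[\,|b|\,],\quad \beta=\sqrt{4td_\infty/n}.
\]
These, and $[F]$ and $[Z]$, are finite by~\eqref{eq:size}. By~\eqref{eq:sizes}, $\beta^2\le\kappa$.
Lemma~\ref{lem:compare} and the triangle inequality give
\begin{equation}\label{eq:three}
  B\le[F]+[Z],\qquad B_0\le A_0+\sqrt{t/n}\,\big(\tfrac12[F]+2[Z]\big),\qquad
  A\le B+\beta\big(\tfrac14[F]+[Z]\big).
\end{equation}
Parts (a) and (b) reduce to an estimate of $[Z]$, as follows.

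\begin{claim*}
If $[Z]\le B/4+\sqrt\nu\,(B_0+\zeta)$ for some $\nu,\zeta\ge0$, then
\[
  A^2\le(1+\beta^2)\big(8[F]^2+16\nu(A_0+\zeta)^2\big).
\]
\end{claim*}
\begin{proof}[Proof of claim]
If $\nu>n/(64t)$, then $16\beta^2\nu\ge d_\infty$ and the claim follows from $A^2\le d_\infty A_0^2$.
Otherwise $\sqrt{\nu t/n}\le1/8$, and the first two inequalities in~\eqref{eq:three} give
\[
  [Z]\le\tfrac5{16}[F]+\tfrac12[Z]+\sqrt\nu\,(A_0+\zeta).
\]
Thus $[Z]\le\frac58[F]+2\sqrt\nu\,(A_0+\zeta)$. The first and third inequalities now give
\[
  A\le\frac{13+7\beta}8\,[F]+2(1+\beta)\sqrt\nu\,(A_0+\zeta)
  \le\sqrt{1+\beta^2}\,\big(2[F]+\sqrt{8\nu}\,(A_0+\zeta)\big),
\]
where the last step is Cauchy--Schwarz. Squaring proves the claim.
\end{proof}

\emph{Part (a).} If $q_\infty>n$, then $\tau\ge d_\infty$ and there is nothing to prove. So assume
$q_\infty\le n$, which gives $\beta^2\le1/2$. Define $\chi$ by
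\[
  \sum_{i\ge2}q(X_1,X_i)^2=2n\,d(X_1)+q_\infty^2\chi.
\]
Given $X_1$, the summands are independent, lie in $[0,q_\infty^2]$ and have mean $d(X_1)$. Since
$e^u\le1+2u$ on $[0,1]$, for every $i$ (including $i=1$) we have
\[
  \E[e^\chi\mid X_1,Y_1,X_i,Y_i]\le e.
\]
Now use $\chi\le\log(1/\eta)+\eta e^{\chi-1}$, together with $b_1^2\le L\sum_i\ell(0,Y_i)$
from~\eqref{eq:size}. This yields
\[
  \E[b_1^2\chi]\le\log(1/\eta)\,\E[b_1^2]+\eta\,nLR(0).
\]
Substituting in~\eqref{eq:orth}, with $\omega\le q_\infty$ and $t=1/8$, gives
\[
  [Z]^2\le\frac{B^2}{16}+\frac\tau{48}\big(B_0^2+\eta\,n^2LR(0)\big).
\]
The claim applies with $\nu=\tau/48$ and $\zeta^2=\eta\,n^2LR(0)$. Hence
$A^2\le12[F]^2+\tau(A_0^2+\zeta^2)$. By exchangeability and the definition of $F$, this is (a).

\emph{Part (b).} Let $\tilde b$ be the vector $b$ computed without example $2$, at the same $\eps$ and $\rho$.
It is independent of $X_2$. Lemma~\ref{lem:delete}(iii) and the symmetry between examples $1$ and $2$ give
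\begin{equation}\label{eq:decouple}
  \E[b_1^2q(X_1,X_2)^2]\le\tfrac32\gamma^3\,\E[\tilde b_1^2q(X_1,X_2)^2]
  =\tfrac32\gamma^3\,\E[\tilde b_1^2d(X_1)].
\end{equation}
By exchangeability, Lemma~\ref{lem:delete}(i) and $d_\infty\le n\kappa/(4t)$,
\[
  (n-1)\,\E[\tilde b_1^2d(X_1)]=\E\sum_{j\ne2}\tilde b_j^2d(X_j)
  \le2B^2+\frac{\kappa d_\infty}2\,\E[b_2^2]\le2B^2+\frac{\kappa^2}{8t}B_0^2.
\]
Therefore~\eqref{eq:orth} gives
\begin{equation}\label{eq:Zb}
  [Z]^2\le\frac{3t\gamma^3}4B^2+\Big(\frac{3\kappa^2\gamma^3}{64}+\frac{t\omega^2}{4n}\Big)B_0^2
  \le\frac{B^2}{16}+\frac\tau{16\gamma}B_0^2.
\end{equation}
Apply the claim with $\nu=\tau/(16\gamma)$ and $\zeta=0$. As $1+\beta^2\le\gamma$, we obtain
$A^2\le8\gamma[F]^2+\tau A_0^2$, which is (b).

\emph{Part (c).} Note that $\sigma\le\bar\sigma$ by~\eqref{eq:loss}. Lemma~\ref{lem:delete}(ii) gives
$\gamma|b_1|\ge|r(u,Y_1)|$, where $u$ depends only on $X_1$ and the other examples. Hence
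\[
  B^2/n=\E[b_1^2d(X_1)]\ge\sigma^2D_\eps/\gamma^2.
\]
By exchangeability and~\eqref{eq:size}, $\E[b_2^2\mid X_1]\le\E[\,|b|^2\mid X_1]/(n-1)\le2\bar\sigma^2$.
By Lemma~\ref{lem:delete}(i), $\tilde b_1^2\le2b_1^2+\kappa b_2^2/2$. It follows that
\[
  \E[\tilde b_1^2d(X_1)]\le\frac{2B^2}n+\kappa\bar\sigma^2D_\eps\le\frac{2\gamma^3\bar\sigma^2}{\sigma^2}\,\frac{B^2}n.
\]
Since $\omega=0$, \eqref{eq:orth} and~\eqref{eq:decouple} give
$[Z]^2\le3t\gamma^6\bar\sigma^2B^2/(4\sigma^2)=B^2/4$. Then $[F]\ge B/2$ by~\eqref{eq:three}, which proves (c).
\end{proof}

The correction $\tau$ counts dimensions lost in the proof. For a jointly invariant kernel and $\rho\ge3LM$,
it is less than $1$ in part (b), whereas $D_\eps$ may diverge. Part (a) has no factor $\gamma$, so it remains
useful as $\rho\to0$, provided that $q_\infty^2\log n/n$ is small compared with $d$. Its last term can be made
smaller than any fixed power of $n^{-1}$ at the cost of a constant factor in $\tau$.

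Part (c) applies to the regression model of~\cite{elesedy}, with $\bar\sigma^2=\sigma^2+\norm{f^*}_\infty^2$.
Since $\lambda_\alpha\le M$, it recovers the noise term of~\eqref{eq:old} up to the factor $t^2/(4\gamma^2)$, and
extends it to other losses. When $\dim\Ha=\infty$ it gives more: for fixed $\rho$ we have $D_\eps\to\infty$, so
$n\,\E[\Delta(f,\bar f)]\to\infty$. Thus the rate $1/n$, which~\cite{elesedy} suggested is tight, is not the
true rate at fixed $\rho$ and $\sigma>0$ for any jointly invariant kernel with infinite-dimensional $\Ha$.

The residuals also determine exactly when averaging has any effect.

\begin{proposition}
$\E\norm{f^\perp}_\mu^2=0$ if and only if $r(f(X_1),Y_1)\,k^\perp(X_1,X_1)=0$ almost surely.
\end{proposition}
\begin{proof}
Sufficiency follows from $f^\perp=-\rho^{-1}\sum_ia_ik^\perp_{X_i}$. Conversely, if $\norm{f^\perp}_\mu=0$, then
$f^\perp=0$ in $\HH$. So $Ka=\bar Ka$, and hence $a=c(\bar K)$. The vector $c(\bar K)$ does not change when an
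input moves along its orbit. The argument for~\eqref{eq:orth} then gives
$0=\rho^2\,\E\norm{f^\perp}_\HH^2=n\,\E[a_1^2k^\perp(X_1,X_1)]$.
\end{proof}

\subsection{A Matching Upper Bound}
We now express the gap in population terms. Let $f_\circ$ minimise $nR(v)+\rho\norm v_\HH^2$ over $\HH$, and put
\[
  \psi=r(f_\circ(X),Y),\qquad \mathcal V=\E[\psi^2d(X)].
\]

\begin{theorem}\label{thm:sharp}
Let the loss have curvature $m>0$ on $\R$, and take $t$ and $\tau$ as in Theorem~\ref{thm:main}(b). Suppose that
\begin{equation}\label{eq:cond}
  \rho\ge20LM\log(2n)\qquad\text{and}\qquad(\kappa d_\infty+16\tau)\,\E[\psi^2]\le\mathcal V.
\end{equation}
Then
\[
  2^{-14}\,\frac m{L^2}\,\frac{\mathcal V}n\le\E[\Delta(f,\bar f)]\le401\,\frac L{m^2}\,\frac{\mathcal V}n.
\]
\end{theorem}
\begin{proof}
Averaging increases neither $R$ nor $\norm\cdot_\HH$, so the unique minimiser $f_\circ$ is invariant.
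Let $\psi_i=r(f_\circ(X_i),Y_i)$ and $\Xi=\sum_i\psi_ik_{X_i}+\rho f_\circ$. Stationarity gives
$\rho f_\circ=-n\,\E[\psi k_X]$, so $\E\norm\Xi_\HH^2\le nM\,\E[\psi^2]$. With $v=f-f_\circ$ we have
\[
  \sum_i(a_i-\psi_i)v(X_i)+\rho\norm v_\HH^2=-\inner\Xi v_\HH.
\]
Together with~\eqref{eq:loss}, this implies
\begin{equation}\label{eq:pop}
  \norm{f-f_\circ}_\HH\le\frac{\norm\Xi_\HH}\rho,\qquad
  \E\sum_i(a_i-\psi_i)^2\le\frac L{4\rho}\,\E\norm\Xi_\HH^2\le\frac\kappa4\,n\,\E[\psi^2].
\end{equation}
If $\E[\psi^2]=0$, then $f=f_\circ$ and the theorem is trivial. Assume otherwise.

Let $\Psi^2=n\mathcal V$ and keep the notation of the proof of Theorem~\ref{thm:main}. Since $\kappa\le1/20$,
\eqref{eq:cond} and~\eqref{eq:pop} give
\begin{equation}\label{eq:APsi}
  \tfrac12\Psi\le A\le\tfrac32\Psi,\qquad\tau A_0^2\le2\tau n\,\E[\psi^2]\le\tfrac18\Psi^2.
\end{equation}
So $A^2-\tau A_0^2\ge\Psi^2/8$, and the lower bound follows from Theorem~\ref{thm:main}(b).

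Being invariant, $f_\circ$ is also the population minimiser for the kernel $k^\eps$. Hence~\eqref{eq:APsi}
also holds for $A'=[\,|a'|_d\,]$ and $A_0'=[\,|a'|\,]$. Put $\nu=\tau/16$. By~\eqref{eq:cond},
$\tau\le d_\infty\le n/(4t)$, so $\sqrt{\nu t/n}\le1/8$. Then~\eqref{eq:step2} gives
\[
  B\le A'+[Z],\qquad\sqrt\nu\,B_0\le\sqrt\nu\,A_0'+\tfrac14[Z].
\]
By~\eqref{eq:Zb}, $[Z]\le B/4+\sqrt\nu\,B_0$. Therefore $[Z]\le A'/2+2\sqrt\nu\,A_0'\le\Psi$, and
$[F']\le B+[Z]\le4\Psi$.

It remains to pass from $f_\eps$ to $f$. Let $\Omega$ be the event that
\[
  (n-1)\norm v_\mu^2\le2\sum_{i=1}^nv(X_i)^2+40M\log(2n)\norm v_\HH^2\quad\text{for all }v\in\HH.
\]
On $\Omega$, take $v=f-f_\eps$. Using~\eqref{eq:cond}, and then~\eqref{eq:kkt} with the curvature of the loss,
\[
  \norm v_\mu^2\le\frac4{nm}\Big(m\sum_iv(X_i)^2+\rho\norm v_\HH^2\Big)\le\frac4{nm}F'\norm v_\mu.
\]
Thus $\norm{f^\perp}_\mu\le\norm{f_\eps^\perp}_\mu+\norm v_\mu\le5F'/(nm)$ on $\Omega$. This event contributes
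at most $400\mathcal V/(nm^2)$ to $\E\norm{f^\perp}_\mu^2$.

Lemma~\ref{lem:cov}, applied to the sample without example $i$, gives $\Prob(\Omega^c\mid X_i,Y_i)\le n^{-3}$.
By~\eqref{eq:pop},
\[
  \norm{f^\perp}_\mu^2\le M\norm{f-f_\circ}_\HH^2\le\frac{2nM^2}{\rho^2}\sum_i\big(\psi_i^2+\E[\psi^2]\big).
\]
So $\Omega^c$ contributes at most $4\kappa^2\E[\psi^2]/(nL^2)\le\mathcal V/(nm^2)$.
Lemma~\ref{lem:gap} completes the proof.
\end{proof}

For a jointly invariant kernel with $d$ constant and $D_\eps\ge1$, the second condition in~\eqref{eq:cond}
follows from the first, whatever the distribution of the labels. For the squared loss the theorem then says
that $\E[\Delta(f,\bar f)]$ equals $R(f_\circ)D_\eps/n$ up to universal constants.

\subsection{High Probability Bounds and Classification}
Losses such as the logistic loss have positive curvature only on bounded intervals. For them we want a
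bound that can be combined with an event on which $f$ is bounded.

\begin{theorem}\label{thm:prob}
Let $k$ be jointly invariant and let $|r|\le\Lambda$. Let $t\in(0,1]$ and suppose that $q_\infty\le n$.
Then, with probability at least $1-16/(t^2D_\eps)$,
\[
  \norm{f^\perp}_\mu^2\ge\frac{t^2}{5nL^2}
  \Big(\frac1n\sum_{i=1}^nr(f(X_i),Y_i)^2\,d(X_i)-32\,t\Lambda^2D_\eps\Big).
\]
\end{theorem}
\begin{proof}
Write $D=D_\eps$. We have $|b_i|\le\Lambda$, $W_{ii}=0$, $\E[d(X)^2]\le nD$ and $\E[Q_{12}^4]\le n^2D$. Define
\[
  U_1=\sum_{i\ne j}b_ib_jJ(X_i,X_j),\qquad U_2=\sum_{i\ne j}Q_{ij}^2,\qquad
  U_3=\sum_{i,j,l\text{ distinct}}b_jb_lQ_{ij}Q_{il}.
\]
Then $\norm h_\mu^2=|b|_d^2+U_1$ and $|Wb|^2\le\Lambda^2U_2+U_3$.

Averaging along orbits, as for~\eqref{eq:orth}, removes every term of $\E[U_1^2]$ whose two unordered index
pairs differ. So $\E[U_1^2]\le2n^2\Lambda^4D$ by~\eqref{eq:sizes}. Next, $\E[U_2]\le n^2D$, and
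\[
  \operatorname{Var}(U_2)\le2n^2\,\E[Q_{12}^4]+4n^3\,\E[d(X)^2]\le6n^4D.
\]
A term of $\E[U_3^2]$ indexed by $(i,j,l)$ and $(i',j',l')$ survives the averaging only if
$j,l\in\{i',j',l'\}$ and $j',l'\in\{i,j,l\}$. The terms with $\{j,l\}=\{j',l'\}$ sum to
\[
  2\sum_{j\ne l}\E\Big[b_j^2b_l^2\Big(\sum_{i\ne j,l}Q_{ij}Q_{il}\Big)^2\Big]
  \le2n^2\Lambda^4\big(n^2\,\E[J(X_1,X_2)^2]+n\,\E[d(X)^2]\big)\le4n^4\Lambda^4D.
\]
In every other surviving term, the two triples contain the same indices and $i\ne i'$. There are at most
$4n^3$ of these. By Cauchy--Schwarz, each is at most $\Lambda^4\E[Q_{12}^2Q_{13}^2]\le n\Lambda^4D$.
Hence $\E[U_3^2]\le8n^4\Lambda^4D$.

By Chebyshev's inequality, with the stated probability,
\[
  |U_1|\le tn\Lambda^2D,\qquad U_2\le(1+t)n^2D,\qquad U_3\le tn^2\Lambda^2D.
\]
Put $\zeta^2=tn\Lambda^2D$. On this event $Z\le\zeta$, and Lemma~\ref{lem:compare} gives
\[
  |b|_d\le\norm h_\mu+\zeta\le F+2\zeta,\qquad|a-b|_d\le\sqrt n\,|a-b|\le\tfrac12F+2\zeta.
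\]
Thus $|a|_d^2\le(\frac32F+4\zeta)^2\le5F^2+32\zeta^2$, which is the assertion.
\end{proof}

\begin{corollary}\label{cor:logistic}
Let $k$ be jointly invariant, $Y\in\{-1,1\}$ and $\ell(u,y)=\log(1+e^{-yu})$. Suppose that
$\Prob(Y=1\mid X)=1/(1+e^{-f^*(X)})$ with $f^*\in\Hs$, and let $N=\tr(T(T+\rho/n)^{-1})$.
There are $c_0,C_0>0$, depending only on $M$ and $\norm{f^*}_\HH$, such that for all $\rho\ge C_0$,
\[
  \Prob\Big(\Delta(f,\bar f)\ge c_0\,\frac{D_{\rho/n}}n\Big)\ge1-\frac{C_0}{D_{\rho/n}}-\frac{C_0N}\rho.
\]
\end{corollary}
\begin{proof}
Here $r(u,y)=-y/(2+2e^{yu})$, $L=1/8$ and $\Lambda=1/2$. Let $u_0=\sqrt M(3\norm{f^*}_\HH+1)$.
On $[-u_0,u_0]$ the loss has some curvature $m>0$, and $|r|\ge r_0:=1/(2+2e^{u_0})$.

We first bound $\norm f_\infty$. Put
\[
  S=\sum_ik_{X_i}\otimes k_{X_i},\qquad\Xi=\sum_ir(f^*(X_i),Y_i)k_{X_i},\qquad
  z^2=\inner\Xi{(mS+\rho)^{-1}\Xi}_\HH,
\]
and let $\norm v_*^2=\inner v{(mS+\rho)v}_\HH$. If $\norm v_\HH=2\norm{f^*}_\HH+1$, then $f^*$ and $f^*+v$
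take values in $[-u_0,u_0]$. Hence
\[
  C(f^*+v)-C(f^*)\ge2\inner{\Xi+\rho f^*}v_\HH+\norm v_*^2\ge\norm v_*\,(\sqrt\rho-2z).
\]
By convexity, $z<\sqrt\rho/2$ therefore implies $\norm{f-f^*}_\HH\le2\norm{f^*}_\HH+1$, and so
$\norm f_\infty\le u_0$. Given the inputs, the terms of $\Xi$ are independent and centred. Thus
\[
  \E[z^2]\le\frac1{4m}\,\E\tr\big(S(S+\rho)^{-1}\big)\le\frac N{4m}.
\]
For the last step, compute the trace in an eigenbasis of $T$ and apply Jensen's inequality to
$u\mapsto u/(u+\rho)$, first for the spectral measure of $S$ and then for the sample.
Markov's inequality gives $\Prob(\norm f_\infty>u_0)\le N/(m\rho)$.

Now take $t=r_0^2/32$. Then $\eps\le\rho/n$, so $D_\eps\ge D_{\rho/n}$. By~\eqref{eq:sizes}, $q_\infty\le n$
once $\rho\ge M/(8t)$. Chebyshev's inequality gives $n^{-1}\sum_id(X_i)\ge D_\eps/2$ with probability at least
$1-4/D_\eps$. When this holds and $\norm f_\infty\le u_0$, the bracket in Theorem~\ref{thm:prob} is at least
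$r_0^2D_\eps/4$. That theorem, Lemma~\ref{lem:gap} and a union bound complete the proof.
\end{proof}

\subsection{Examples}\label{sec:examples}
\paragraph{The linear kernel}
This example shows why~\eqref{eq:old} needs correcting. Let $X$ be uniform on the unit sphere of $\R^p$, with
$p\ge2$, and let $\G$ permute the coordinates. Take $k(x,y)=x^\top y$, the squared loss,
$Y=f^*(X)=\mathbf 1^\top X$ and $n\ge p$. The coefficient vector of $f-f^*$ is
$-\rho(\sum_iX_iX_i^\top+\rho I)^{-1}\mathbf 1$. It is bounded and tends to zero almost surely as $\rho\to0$.
Hence $\E[\Delta(f,\bar f)]\le\E\norm{f-f^*}_\mu^2\to0$, whereas the right side of~\eqref{eq:old} has a
positive limit.

\paragraph{Sobolev kernels}
Let $X$ be uniform on the torus $(\R/\mathbb Z)^p$, and let $\G$ be a non-trivial closed group of translations.
For $s>p/2$ take
\[
  k(x,y)=\sum_{z\in\mathbb Z^p}(1+|z|^2)^{-s}\cos\big(2\pi z^\top(x-y)\big).
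\]
The invariant frequencies form a proper subgroup of $\mathbb Z^p$, which omits some standard basis vector $z_0$.
So for every $z$, at least one of $z$ and $z+z_0$ is non-invariant. The kernel $q$ is translation invariant,
so $d$ is constant. Counting lattice points gives $D_\eps\asymp q_\infty\asymp\eps^{-p/(2s)}$ for $\eps\le1$,
with constants depending on $p$ and $s$.

For KRR with $20M\log(2n)\le\rho=o(n)$, Theorem~\ref{thm:sharp} now gives, for large $n$,
\[
  \E[\Delta(f,\bar f)]\asymp\frac1n\Big(\frac n\rho\Big)^{p/(2s)}\big(\sigma^2+\norm{f_\circ-f^*}_\mu^2\big).
\]
This holds for every invariant $f^*\in L_2(\mu)$ and every $\sigma\ge0$. In particular it determines the order
of the noiseless gap. With $\sigma>0$ and the usual choice $\rho\asymp n^{p/(2s+p)}$, the gap has order
$n^{-2s/(2s+p)}$.

For logistic regression with $f^*\in\Hs$, we have $N\asymp(n/\rho)^{p/(2s)}$. Take $\rho=C_1n^{p/(2s+p)}$ with
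$C_1$ large. For large $n$ the probability in Corollary~\ref{cor:logistic} is at least $1/2$. Since the gap is
never negative, its expectation is again at least of order $n^{-2s/(2s+p)}$.

\section{Related Work}\label{sec:related}
The closest results are those of Elesedy~\cite{elesedy,thesis}, which build on~\cite{ez}. The question, the
conditions on the kernel and the decomposition of $\HH$ all come from these works. The thesis~\cite{thesis}
acknowledges an error in~\cite{elesedy}, crediting Bouabid and Fawkes, and its version of the theorem no longer
has the term in $f^*$. We claim no priority for noticing that this term fails.

Mei, Misiakiewicz and Montanari~\cite{mmm} derive high-dimensional asymptotics for invariant kernel and random
feature regression. Bietti, Venturi and Bruna~\cite{bvb} and Tahmasebi and Jegelka~\cite{tj} give rates for KRR
with invariant kernels on spheres and manifolds. More recent work treats data augmentation for projection
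estimators~\cite{twj} and for random feature regression~\cite{mdh}. These papers concern squared error.

For general convex losses, Lyle et al.~\cite{lyle} show that feature averaging does not increase the risk.
Chen, Dobriban and Lee~\cite{cdl} view augmentation as conditioning on orbits, a viewpoint we also use, and
compute the asymptotic reduction in variance for parametric M-estimators. We know of no earlier finite-sample
lower bound on the size of the benefit of feature averaging for kernel methods with a non-quadratic loss.

Several of our tools are classical. Scale-dependent effective dimensions appear in upper bounds for ridge
regression~\cite{cdv,hkz} and for self-concordant losses~\cite{mobr}. Weighting a dimension by squared gradients
is familiar from information criteria for misspecified models~\cite{mya}. Encoding an invariance penalty in the
kernel goes back at least to~\cite{sssv}, and $F'\le F$ is the usual monotonicity of a penalty along its
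regularisation path. Replacing part of a Gram matrix by its diagonal is standard in high dimensions~\cite{ek}.
Lemma~\ref{lem:delete} and~\eqref{eq:pop} are stability estimates in the tradition of~\cite{be,zhang}.
Our contribution is to combine them into a lower bound: the penalty can only shrink $f^\perp$, and it makes the
diagonal approximation accurate enough for the remaining terms to be orthogonal.

\section{Discussion}
We have bounded the benefit of feature averaging from below without using a formula for the predictor or a
model for the noise. Under the conditions of Theorem~\ref{thm:sharp} the bound has the correct order.

The results have limits. The constants are not optimised. Parts (a) and (b) of Theorem~\ref{thm:main} are
vacuous when $\tau$ exceeds the local effective dimension, and part (c) weakens as $\rho/M\to0$. So for KRR
with few examples, or close to interpolation, the noise term of~\eqref{eq:old} can still be the better bound.
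The upper bound is proved only for strongly convex losses. Non-smooth losses, such as the pinball loss, and
exact interpolation of noiseless data remain open.

\appendix
\section{Useful Results}
We use the matrix Bernstein inequality with intrinsic dimension, due to Minsker~\cite{minsker}, in the form
given in~\cite[Chapter 7]{tropp}. Let $\Theta_i$ be independent, centred, symmetric random matrices with
$\lambda_{\max}(\Theta_i)\le w$ and $\sum_i\E[\Theta_i^2]\preceq V$. Then, for $u\ge\norm V^{1/2}+w/3$,
\[
  \Prob\Big(\lambda_{\max}\Big(\sum_i\Theta_i\Big)\ge u\Big)
  \le\frac{4\tr V}{\norm V}\exp\Big(\frac{-u^2/2}{\norm V+wu/3}\Big).
\]
The following consequence is standard.

\begin{lemma}\label{lem:cov}
Let $\rho_0=40M\log(2n)$. With probability at least $1-n^{-3}$,
\[
  (n-1)\norm v_\mu^2\le2\sum_{i=1}^{n-1}v(X_i)^2+\rho_0\norm v_\HH^2\quad\text{for all }v\in\HH.
\]
\end{lemma}
\begin{proof}
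It suffices to prove this on the span of finitely many leading eigenvectors of $T$, since these events
decrease to the stated one. Work in that span, projecting $k_{X_i}$ onto it. Let
\[
  T'=(n-1)T,\qquad\phi_i=(T'+\rho_0)^{-1/2}k_{X_i},\qquad
  \Theta_i=\E[\phi_i\otimes\phi_i]-\phi_i\otimes\phi_i.
\]
With $w=M/\rho_0$, we have $\lambda_{\max}(\Theta_i)\le w$ and
$\sum_i\E[\Theta_i^2]\preceq wT'(T'+\rho_0)^{-1}$. Obtain $V$ by raising the top eigenvalue of the last
operator to $w$. Then $\tr V/\norm V\le1+(n-1)w\le n$. At $u=1/2$ the failure probability is at most
$4n\exp(-3/(28w))\le n^{-3}$. Otherwise $T'-\sum_ik_{X_i}\otimes k_{X_i}\preceq(T'+\rho_0)/2$, as required.
\end{proof}

\section{Results leading to Theorem~\ref{thm:main}}
The results of this section are deterministic, and $\Gamma$ is any positive semi-definite matrix.

\begin{lemma}\label{lem:perturb}
Equation~\eqref{eq:dual} has a unique solution $c$, and
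\begin{equation}\label{eq:size}
  |c|^2\le L\sum_i\ell(0,Y_i).
\end{equation}
If $c_i'=r(-(\Gamma c')_i/\rho+z_i,Y_i)$ for all $i$, then $\delta=c'-c$ satisfies $|\delta|\le L|z|$ and
$\delta^\top\Gamma\delta\le\rho L|z|^2/4$.
\end{lemma}
\begin{proof}
Let $w$ minimise $\sum_i\ell((\Gamma^{1/2}w)_i,Y_i)+\rho|w|^2$, and put $c_i=r((\Gamma^{1/2}w)_i,Y_i)$.
Stationarity gives $w=-\Gamma^{1/2}c/\rho$, so $c$ solves~\eqref{eq:dual}. Comparing the objective with its
value at $0$ and using~\eqref{eq:loss} gives~\eqref{eq:size}. Summing the first inequality
in~\eqref{eq:loss} over $i$ gives
\[
  |\delta|^2/L+\delta^\top\Gamma\delta/\rho\le\delta^\top z\le|\delta||z|.
\]
Both bounds on $\delta$ follow, and the case $z=0$ gives uniqueness.
\end{proof}

For a set of indices $I$, let $c^I$ solve~\eqref{eq:dual} with the examples in $I$ deleted, and extend it by
zero on $I$. For $i\in I$, let $s_i^I=r(-(\Gamma c^I)_i/\rho,Y_i)$ be the held-out residual.

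\begin{lemma}\label{lem:delete}
Suppose that $\Gamma_{ii}\le M$ for all $i$, and let $c=c(\Gamma)$. Then
\begin{enumerate}
\item[(i)] $\sum_{j\ne i}\big(c_j-c_j^{\{i\}}\big)^2\le\kappa c_i^2/4$;
\item[(ii)] $\big|s_i^{\{i\}}\big|\le\gamma|c_i|$;
\item[(iii)] $c_1^2+c_2^2\le\frac32\gamma^3\big((c_1^{\{2\}})^2+(c_2^{\{1\}})^2\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta=c-c^I$, let $w=-\Gamma\delta/\rho$ be the change in the predictions, and let
$P=\delta^\top\Gamma\delta/\rho=-\delta^\top w$. By Cauchy--Schwarz, $|w_j|\le\sqrt{MP/\rho}$.
For $j\notin I$, \eqref{eq:loss} gives $\delta_jw_j\ge\delta_j^2/L$. For $j\in I$, we have $\delta_j=c_j$. Hence
\begin{equation}\label{eq:delete}
  \frac1L\sum_{j\notin I}\delta_j^2+P\le-\sum_{j\in I}c_jw_j.
\end{equation}

Take $I=\{i\}$. The right side is at most $|c_i|\sqrt{MP/\rho}\le P+Mc_i^2/(4\rho)$, which proves (i).
We also get $P\le Mc_i^2/\rho$. So $|s_i^{\{i\}}-c_i|\le L|w_i|\le\kappa|c_i|$, which proves (ii).

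Take $I=\{1,2\}$ and write $s=(s_1^I,s_2^I)$. For $j\in I$, \eqref{eq:loss} gives
$c_jw_j\ge s_jw_j+(c_j-s_j)^2/L$. Then~\eqref{eq:delete} yields
\[
  \frac1L\sum_{j\in I}(c_j-s_j)^2+P\le|s|\sqrt{2MP/\rho}\le P+\frac{M|s|^2}{2\rho}.
\]
Thus $c_1^2+c_2^2\le(1+\sqrt{\kappa/2})^2|s|^2\le\frac32\gamma|s|^2$. Finally, apply (ii) to the problems
with one example already deleted. This gives $|s_1|\le\gamma|c_1^{\{2\}}|$ and $|s_2|\le\gamma|c_2^{\{1\}}|$,
and (iii) follows.
\end{proof}

\end{document}
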